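# Short Local Input-Output Windows Attain the Centralized Linear Quadratic Optimum for Generic Plants with Low-Rank Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-output feedback policies are normally given a window long enough to recover the state. We show that the optimal linear quadratic law can be implemented from much less. Consider a generic discrete-time plant with $n$ states, at most $n$ inputs, $r$ scalar disturbances and noise-free sensors, controlled by agents that do not communicate. Agent $i$ has $m_i$ inputs and $d_i$ sensors, with $r<d_i\le n$. It applies a constant gain to its current output and its own last $p_i$ inputs and outputs. If $p_i(m_i+d_i-r-1)>n-d_i$ for every agent, then some stabilizing gains retain all optimal trajectories and make the joint input equal the centralized optimal state feedback after finitely many steps. If all these inequalities are strictly reversed, no such gains exist. The single-agent case determines the generic minimal order of a stable observer for $m$ functionals from $d<n$ outputs: it is $m(n-d)/(m+d-1)$, up to an additive $m$. For $r\ge1$, we also show that policy gradient converges linearly when started near an optimal policy.

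## 1. Introduction

Reinforcement learning often handles partial observation by feeding the policy a short window of recent data (Mnih et al., 2015). The device needs no model and no choice of state coordinates, and a policy gradient (PG) method can be applied to it directly.

Linear quadratic (LQ) control is the standard test case for the theory of such methods (Fazel et al., 2018). Zhao, Fu and You (2022) and Sadamoto and Hirai (2022) studied PG for input-output feedback (IOF), where a constant gain acts on a finite window of inputs and outputs. Noisy versions are treated by Sadamoto and Tanaka (2025) and Fallah et al. (2025). These works concern one controller, and they tie its window to reconstruction of the state or of its estimate. They leave open how short an optimal window can be, and what can be achieved when the window is split among several agents.

Both questions meet old difficulties. Optimal decentralized control is understood mainly under partial nestedness (Ho and Chu, 1972) or quadratic invariance (Rotkowitz and Lall, 2006). A generic plant with non-communicating agents has neither property, and outside these classes linear policies can be suboptimal (Witsenhausen, 1968). Decentralized pole assignment (Wang and Davison, 1973; Corfmat and Morse, 1976) does not reproduce a prescribed state feedback under disturbances. Xu and Zhang (2023) use local observers for a state feedback, subject to stability of a coupled error system. Pearlman and Sargent (2005) noted in an economic model that private signals can reveal all shocks when the shocks are few.

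For a single agent, the shortest window is a form of the minimal-order functional observer problem of Luenberger (1966). For $m$ functionals and $d$ outputs, the standard upper bound on the order (Tsui, 1985) is generically about $\min\{1,m/d\}(n-d)$. See Korovin and Fomichev (2009) for refinements. Fernando (2026) characterizes the smallest augmentation of the functional for which all poles are assignable, whereas here the estimated subspace may depend on the poles. We know of no earlier asymptotically matching bounds on the generic order when $m,d\ge2$.

In this paper, we answer both questions for generic plants with noise-free sensors and at most $n$ inputs, when each agent has more sensors than there are disturbances.

- Local windows of length $\lfloor (n-d_i)/(m_i+d_i-r-1)\rfloor+1$ attain the centralized full-state optimum, and all additional poles are assignable (Theorem 6). This length does not depend on the other agents. Each actuator beyond an agent's first counts in the denominator like one more sensor.
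- Apart from a boundary case, the windows cannot all be shortened if the optimal law is to be reached in finite time. For one agent, on an open set of plants, this holds even if only stability is required (Theorem 9).
- The generic order of a stable functional observer follows up to an additive $m$ (Theorem 10). For large $m=d$ and $n\gg m$, it is about half the standard bound.

Two ideas are borrowed from pole placement. The upper bound linearizes a determinant at a singular controller. This method is due to Wang (1992) and was developed by Leventides and Karcanias (1995), Rosenthal et al. (1995) and Rosenthal and Wang (1996). See Ravi et al. (1995) for decentralized pole placement. The lower bound uses a scaling and compactness argument in the manner of Byrnes and Anderson (1984). The new difficulty is that every local controller must also reproduce all optimal trajectories, for a gain tied to the plant by the Riccati equation.

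Section 2 states the problem. Sections 3 and 4 prove the upper and lower bounds, and Section 5 applies them to observers. Section 6 treats PG, Section 7 gives an example, and Section 8 concludes.

## 2. Problem formulation

Consider a plant shared by $N\ge1$ agents,

$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y^i_t=C_ix_t,\quad i=1,\dots,N. \tag{1}$$

Here $x_t\in\mathbb R^n$, $y_t^i\in\mathbb R^{d_i}$ and $w_t\in\mathbb R^r$, with $r=0$ allowed. The input $u_t\in\mathbb R^m$ stacks the local inputs $u^i_t\in\mathbb R^{m_i}$, and $C$ stacks the $C_i$.

Fix any weights $Q>0$ and $R>0$. For stabilizable $(A,B)$, let $P>0$ solve the Riccati equation

$$P=Q+F^\top RF+\bar A^\top P\bar A,\qquad F=(R+B^\top PB)^{-1}B^\top PA,\qquad \bar A=A-BF. \tag{2}$$

Let $F_i$ contain the rows of $F$ that belong to agent $i$. When $w_t$ is i.i.d. with zero mean and identity covariance, the law $u_t=-Fx_t$ minimizes

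$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)$$

among all causal policies with access to the full state. The minimum is $J^*=\operatorname{tr}(E^\top PE)$. When $r=0$, the same law minimizes the total cost.

Each agent uses a *local IOF policy*

$$u_t^i=-K_iz_t^i,\qquad z^i_t=\operatorname{col}(u^i_{t-1},\dots,u^i_{t-p_i},\,y^i_t,\dots,y^i_{t-p_i}). \tag{3}$$

Unlike Zhao et al. (2022), we include the current output, because $Fx_t$ depends on $w_{t-1}$. With $s$ denoting the forward shift, (3) reads

$$\alpha_i(s)u^i+\sigma_i(s)y^i=0. \tag{4}$$

Here $\alpha_i$ is an $m_i\times m_i$ polynomial matrix with leading term $s^{p_i}I$, and $\deg\sigma_i\le p_i$.

**Assumption 1.** We have $m\le n$. For every $i$, we have $m_i,p_i\ge1$ and $r<d_i\le n$.

A policy is *exact* if every trajectory of (1) under $u=-Fx$ satisfies (4), for all $x_0$ and $w$. An exact policy is *finite-time exact* if its closed loop has $u_t=-Fx_t$ for all large $t$, whatever the initial state, initial windows and disturbances.

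A property is *generic* if it holds outside a proper algebraic subset of the parameter space. A plant is a tuple $(A,B,C,E)$. We write $\mathcal P_j$ for the real polynomials of degree at most $j$, and put

$$k=\sum_i m_ip_i,\qquad e_i=p_i(m_i+d_i-r-1)+d_i-n. \tag{5}$$

## 3. Optimal local IOF control policy

This section describes the exact policies and then constructs finite-time exact ones.

### 3.1 The solution set

Let $(\alpha,\sigma)$ be a polynomial row with $m_i+d_i$ entries. Division by $sI-\bar A$ gives a unique polynomial row $\xi$ and constant row $\xi^0$ with

$$\sigma C_i-\alpha F_i=\xi\,(sI-\bar A)+\xi^0. \tag{6}$$

Call $(\alpha,\sigma)$ a *relation* of agent $i$ if $\xi^0=0$ and $\xi E=0$. These conditions are linear.

With $\boldsymbol\alpha=\operatorname{diag}(\alpha_i)$ and $\boldsymbol\sigma=\operatorname{diag}(\sigma_i)$, define

$$\Xi=(\boldsymbol\sigma C-\boldsymbol\alpha F)(sI-\bar A)^{-1},\qquad D=\boldsymbol\alpha+\Xi B,\qquad \varepsilon_t=u_t+Fx_t .$$

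**Lemma 1.** *A policy is exact if and only if all its rows are relations. In that case its* error polynomial $\det D$ *is monic of degree $k$, and the policy is stabilizing if and only if $\det D$ is Schur. It is finite-time exact if and only if $\det D=s^k$, and then $\varepsilon_t=0$ for $t\ge k$.*

*Proof.* Since $x_{t+1}=\bar Ax_t+B\varepsilon_t+Ew_t$, equation (6) gives

$$\alpha u^i+\sigma y^i=\alpha\varepsilon^i+\xi B\varepsilon+\xi Ew+\xi^0x. \tag{7}$$

Setting $\varepsilon=0$, with $x_0$ and $w$ arbitrary, proves the first claim. For an exact policy, the rows of $\Xi$ belonging to agent $i$ are polynomials of degree less than $p_i$. So $\det D$ is monic of degree $k$.

For any policy, the closed-loop poles, apart from buffer poles at zero, are the roots of

$$\det\begin{bmatrix}sI-A&-B\\ \boldsymbol\sigma C&\boldsymbol\alpha\end{bmatrix}=\det(sI-\bar A)\det D. \tag{8}$$

As $\bar A$ is Schur, the stability claim follows.

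By (7), the closed loop of an exact policy obeys $D(s)\varepsilon=0$. If $\det D=s^k$, multiplying by the adjugate gives $s^k\varepsilon=0$. Conversely, a root $\lambda\ne0$ gives a closed-loop trajectory with $\varepsilon_t=\operatorname{Re}(\lambda^tv)$ that does not eventually vanish. ∎

**Lemma 2.** *Every stabilizing exact policy has $J=J^*$. If $(\bar A,E)$ is controllable, every stabilizing policy (3) with $J=J^*$ is exact.*

*Proof.* The transfer matrix from $w$ to $\varepsilon$ is $-D^{-1}\Xi E$. For a stabilizing policy, completion of squares therefore gives

$$J-J^*=\big\|(R+B^\top PB)^{1/2}D^{-1}\Xi E\big\|_{\mathcal H_2}^2 . \tag{9}$$

This vanishes exactly when $\Xi E=0$. A row of $\Xi E$ has polynomial part $\xi E$ and strictly proper part $\xi^0(sI-\bar A)^{-1}E$. Under controllability, the latter vanishes only if $\xi^0=0$. ∎

Relations, exactness and $D$ make sense for arbitrary real or complex *data* $(\bar A,B,F,C,E)$, with no stability or optimality. For LQ control, however, $B$ and $F$ cannot be varied independently. We account for this with the parameter space

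$$\Theta=\{\theta=(\bar A,F,X,C,E):\det\bar A\ne0,\ X=X^\top\},\qquad B(\theta)=X\bar A^{-\top}F^\top R. \tag{10}$$

**Lemma 3.** *Consider a semialgebraic property of the data that is invariant under similarity transformations. If it holds for generic $\theta\in\Theta$, then it holds for a generic plant with $F$ given by (2).*

*Proof.* Otherwise it fails on an open set $\mathcal U$ of plants, which we may take controllable with $A$ invertible. Equation (2) gives $RF=B^\top P\bar A$ and $A=(I+BR^{-1}B^\top P)\bar A$. Thus each plant in $\mathcal U$ defines a point of $\Theta$ with $X=P^{-1}$. For every $T=T^\top>0$, the property also fails at

$$\theta'=(T\bar AT^{-1},\,FT^{-1},\,TXT,\,CT^{-1},\,TE).$$

By (2), $\theta'$ determines $T^{-1}QT^{-1}$. It therefore determines $T$, and then the plant. So the map $\mathcal U\times\{T>0\}\to\Theta$ is continuous and injective. Its domain and target have equal dimensions, so its image is open. This is a contradiction. ∎

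### 3.2 Sufficient window lengths

For a row of degree at most $p$, its *value at infinity* is its coefficient of $s^p$. Put $\mathbb P^1=\mathbb C\cup\{\infty\}$.

We use the following *continuation principle*. Let a matrix $\Lambda(\theta)$ depend rationally on real parameters and be onto at $\theta^0$. Orthogonal projection extends each vector of $\ker\Lambda(\theta^0)$ to a rational family in $\ker\Lambda(\theta)$. Hence any Zariski-open condition on finitely many kernel vectors that can be met at $\theta^0$ can also be met near $\theta^0$ and generically. By elimination theory, a lower bound on the rank of a polynomial matrix at every point of $\mathbb P^1$ is such a condition.

For a row $(\alpha,\sigma)$ of agent $i$ of degree at most $p_i$, define

$$\Lambda_i(\alpha,\sigma)=(\xi^0,\ \xi E,\ \pi_i),\qquad \pi_1=\alpha^{(1)}+\xi B^{(1)},\qquad \pi_i=\xi B^{(1)}\ \ (i\ge2).$$

The superscript $(1)$ selects the first column. For a relation, $\pi_i$ is thus the first entry of the corresponding row of $D$. We regard $\xi^0$ as an element of $\mathbb R^n$, $\xi E$ of $\mathcal P_{p_i-1}^r$, $\pi_1$ of $\mathcal P_{p_1}$, and $\pi_i$ of $\mathcal P_{p_i-1}$ for $i\ge2$.

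**Lemma 4.** *Fix real data for which every $\Lambda_i$ is onto. Suppose that $m_i$ rows can be chosen in each $\ker\Lambda_i$ so that the resulting matrix $D=[0\ \ D']$ has $\operatorname{rank}D'=m-1$ on $\mathbb P^1$. Then every real monic polynomial of degree $k$ is the error polynomial of an exact policy.*

*Proof.* Let $V_i$ be the space of relations of agent $i$ of degree at most $p_i$. Consider the multilinear map

$$\Phi:\prod_iV_i^{m_i}\to\mathcal P_k,\qquad \Phi=\det D .$$

It vanishes at the chosen rows. Since the $\Lambda_i$ are onto, its differential there has the same image as

$$v\mapsto\det[v\ \ D'],\qquad v\in\mathcal P_{p_1}^{m_1}\times\prod_{i\ge2}\mathcal P_{p_i-1}^{m_i}.$$

This domain has dimension $k+m_1$.

A kernel vector has the form $v=D'h$ with $h$ rational. Full column rank of $D'$ on $\mathbb C$ makes $h$ polynomial, and full column rank at infinity makes it constant. The matrix $D'(\infty)$ is block diagonal and injective, and $v(\infty)$ vanishes in the blocks $i\ge2$. Hence $h$ is supported on its first $m_1-1$ coordinates. The differential therefore has rank at least $k+1$ and is onto.

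The image of $\Phi$ thus contains a neighborhood of zero. Scaling one row shows that it is all of $\mathcal P_k$. Choose rows with $\Phi=\phi$, where $\phi$ is monic of degree $k$. The coefficient of $s^k$ in $\Phi$ is $\prod_i\det\alpha_i(\infty)$, so every $\alpha_i(\infty)$ is invertible. Multiplying the rows of agent $i$ by $\alpha_i(\infty)^{-1}$ gives the required policy. ∎

The next lemma supplies the rows for one agent at a time.

**Lemma 5.** *Let $p\ge1$, $\mu\ge0$, $0\le\nu\le\min\{\delta,n\}$ and*

$$n\le p(\mu+\delta-\nu)+\delta. \tag{11}$$

*Let $(\bar A,E,F,C)$ be generic, where $E$ has $\nu$ columns, $F$ has $\mu$ rows and $C$ has $\delta$ rows. On rows of degree at most $p$, the map $(\alpha,\sigma)\mapsto(\xi^0,\xi E)$ is onto. Moreover:*

*(i) There are $\mu$ relations whose $\alpha$-part is invertible at infinity and has a kernel of dimension at most one at every $s\in\mathbb C$.*

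*(ii) If $\nu<\delta$ and (11) is strict, there are $\mu+1$ relations, independent over $\mathbb R(s)$, whose $\alpha$-part has rank $\mu$ on $\mathbb P^1$.*

*Proof.* By continuation, one example suffices for each part. By (7), the map is onto if the samples $(Fx_t,Cx_t)$, $0\le t\le p$, of $x_{t+1}=\bar Ax_t+Ew_t$ determine $x_0,w_0,\dots,w_{p-1}$.

Let $\nu$ of the states store $w_{t-1}$, be measured directly by $\nu$ sensors, and affect nothing else. For the remaining states, consider the sequences solving

$$s^p\hat u_j=\hat u_{j-1}\quad(1\le j\le\mu),\qquad s^{p+1}\hat y_j=0\quad(1\le j\le\delta-\nu),$$

where $\hat u_0=0$. For (ii), replace the equation of $\hat y_1$ by $s^p\hat y_1=\hat u_\mu$.

The solution space has dimension $p\mu+(p+1)(\delta-\nu)$ in (i), and one less in (ii). Either dimension is at least $n-\nu$. The shift is nilpotent on this space, so it has an invariant subspace of dimension $n-\nu$. Use that subspace as the remaining state space, and let $-F$ and $C$ read the current samples of $\hat u$ and $\hat y$. The first $p+1$ samples determine a solution, so the map is onto.

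The first $\mu$ equations are relations with $\alpha$-part $s^pI-S$, where $S$ is the lower shift matrix. This proves (i). In (ii), the extra relation adds the row $(0,\dots,0,-1)$, which removes the only rank drop, at $s=0$. It is independent of the others because it alone involves $\hat y_1$. ∎

**Theorem 6.** *Let Assumption 1 hold. Suppose that $e_i\ge0$ for all $i$, with strict inequality for at least one. Then, for a generic plant, every real monic polynomial of degree $k$ is the error polynomial of an exact policy.*

*In particular, some stabilizing exact policy (3) has $J=J^*$ and*

$$u_t=-Fx_t\qquad\text{for all }t\ge k,$$

*for every initial state, all initial windows and every disturbance sequence.*

*Proof.* Number the agents so that $e_1>0$. By Lemmas 1–3 and continuation, it suffices to find one $\theta\in\Theta$ satisfying the hypotheses of Lemma 4.

*Step 1: local rows.* Choose generically $\bar A$, $E$, $C$, a vector $b\in\mathbb R^n$, and all rows of $F$ except the first. In particular, $\bar A$ is invertible, $C_1$ has full row rank, and $(\bar A,\tilde E)$ is controllable, where $\tilde E=[E\ \ b]$.

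For agent 1, apply Lemma 5(ii) with $(\mu,\delta,\nu)=(m_1-1,d_1,r)$. This gives $m_1$ relations with $\alpha_1=[0\ \ \alpha_1']$, where $\alpha_1'$ has full column rank on $\mathbb P^1$. Let $\Xi_1$ stack their rows $\xi$. Let $c(s)$ be the row of signed maximal minors of $\alpha_1'$, with $c=1$ if $m_1=1$. Then $c\alpha_1'=0$, and

$$\ell(s):=c\,\Xi_1=c\,\sigma_1C_1(sI-\bar A)^{-1}$$

is a polynomial row. It is nonzero because the relations are independent and $C_1$ has full row rank.

For $i\ge2$, apply Lemma 5(i) with $(\mu,\delta,\nu)=(m_i,d_i,r+1)$ and disturbance matrix $\tilde E$. This gives $m_i$ relations $(\alpha_i,\sigma_i)$ that also satisfy $\xi b=0$.

*Step 2: separating the zeros.* For real $a$, the pairs $(\bar A+aI,\tilde E)$ and $(\bar A,\tilde E)$ have the same controllability indices. Controllable pairs with equal indices are feedback equivalent (Brunovský, 1970). Hence there are matrices $T,L$ with

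$$\bar A+aI=T(\bar A+\tilde EL)T^{-1},\qquad \operatorname{im}T\tilde E=\operatorname{im}\tilde E .$$

Substitute $s-a$ for $s$ in (6) and multiply on the right by $T$. This shows that, for the disturbance matrix $\tilde E$, the relations of $(F_iT,C_iT)$ are exactly the translates of those of $(F_i,C_i)$. Their dimension is unchanged, so surjectivity is preserved.

We can therefore translate the zeros of each $\det\alpha_i$, $i\ge2$, independently. Arrange that no two of these determinants share a zero, and that $\ell$ is nonzero at all their zeros. By continuation, a small perturbation preserves these properties and makes the $m-1$ chosen rows of $F$ independent.

The matrix $D_0'=\operatorname{diag}(\alpha_1',\alpha_2,\dots,\alpha_N)$ now has full column rank on $\mathbb P^1$ outside a finite set $\mathcal Z\subset\mathbb C$. For each $\lambda\in\mathcal Z$, its kernel is spanned by one vector $v_\lambda$, and $\ell(\lambda)\ne0$.

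*Step 3: coupling the agents.* Write $\bar A^{-\top}F^\top R=[g\ \ G]$, where $g$ is the first column. Since $R_{11}>0$, the first row of $F$ can give $g$ any value. Choose that row so that $[g\ \ G]$ has full column rank and no $\ell(\lambda)^\top$, $\lambda\in\mathcal Z$, is a multiple of $g$. This is possible because $m\le n$, and $n\ge2$ whenever $\mathcal Z\neq\emptyset$.

Neither $\ell(\lambda)^\top$ nor $Gv_\lambda$ is a multiple of $g$. So some real $h\perp g$ has $\ell(\lambda)h\ne0$ and $h^\top Gv_\lambda\ne0$ for all $\lambda\in\mathcal Z$. Take any symmetric matrix that maps $g$ to $b$, and add a large multiple of $hh^\top$. The result $X_0$ satisfies

$$X_0g=b,\qquad \ell(\lambda)X_0Gv_\lambda\ne0\quad(\lambda\in\mathcal Z). \tag{12}$$

Set $X=\tau X_0$, so that $B=\tau[b\ \ X_0G]$. For $i\ge2$ and $\tau\ne0$, the map $\Lambda_i$ is onto and its kernel contains the chosen rows. The same holds for $\Lambda_1$ at $\tau=0$: prescribe $\alpha^{(1)}$, and then use the surjectivity in Lemma 5. Continue the rows of agent 1 to small $\tau$. The matrix in Lemma 4 becomes

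$$D'_\tau=\operatorname{diag}(\alpha'_{1,\tau},\alpha_2,\dots,\alpha_N)+\tau\,\Xi_\tau X_0G .$$

Suppose it loses column rank for arbitrarily small $\tau\ne0$. Then there are $s_\tau\in\mathbb P^1$ and unit vectors $\tilde v_\tau$ with $D_\tau'(s_\tau)\tilde v_\tau=0$. Along a subsequence, $s_\tau\to\lambda\in\mathcal Z$ and $\tilde v_\tau$ tends to a nonzero multiple of $v_\lambda$.

Multiply the first $m_1$ equations by the row $c_\tau(s_\tau)$ of signed maximal minors of $\alpha_{1,\tau}'(s_\tau)$, and divide by $\tau$. This gives

$$c_\tau(s_\tau)\,\Xi_{1,\tau}(s_\tau)X_0G\,\tilde v_\tau=0 .$$

The limit contradicts (12). Hence Lemma 4 applies for every small $\tau\ne0$. ∎

For example, with one disturbance, agents with one actuator and two sensors each need windows of length at most $n-1$. Reconstructing the state without knowledge of the other agents' policies would instead require a number of sensors that grows with $m$.

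The sensor condition cannot be weakened by more than one. The leading coefficient of (6) shows that an exact policy needs $F_iE=\sigma_i(\infty)C_iE$. If $d_i<r\le n$, this is unsolvable for generic $\theta$. By Lemma 3, a generic plant then has no exact policy at any window length.

## 4. Lower bounds on the window length

This section shows that the threshold in Theorem 6 is sharp. The gains may be unbounded, so we pass to limits of their minors.

The exterior product of the rows of a $\mu\times(\mu+\delta)$ polynomial matrix is a polynomial $\omega(s)$ whose values are decomposable $\mu$-forms. Its coordinates are the maximal minors. Let $\omega_0$ be the coordinate of the first $\mu$ columns. If the matrix annihilates a vector $q$, then the contraction $\iota_q\omega$ vanishes.

**Lemma 7.** *Fix $\mu,\delta\ge1$, $\kappa\ge0$ and distinct nonzero reals $a_1,\dots,a_l$. Put $e=\kappa(\mu+\delta-1)+\mu(\delta-l)$. For generic $q_1,\dots,q_l\in\mathbb R^{\mu+\delta}$, every nonzero complex decomposable $\omega$ of degree at most $\kappa$ with $\iota_{q_j}\omega(a_j)=0$ for all $j$ has the following properties.*

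*(i) If $e\le0$, then $\omega_0\ne0$.*

*(ii) If $e<0$, then $\omega_0\notin\mathbb Cs^\kappa$.*

*Proof.* Homogenize the coordinates of $\omega$ to degree $\kappa$ and cancel their common factor. The row spaces form a subbundle $\mathcal V\subset\mathcal O^\mu\oplus\mathcal O^\delta$ on $\mathbb P^1$, of rank $\mu$ and degree $-\kappa'$, where $\kappa'\le\kappa$. Its fiber at $a_j$ annihilates $q_j$ for at least $l-\kappa+\kappa'$ indices. For fixed $\mathcal V$, each such index imposes $\mu$ independent conditions on $q_j$.

We now count the bundles. Project $\mathcal V$ to $\mathcal O^\mu$. Let the kernel $\mathcal V_1\subset\mathcal O^\delta$ have rank $\gamma$ and degree $-\kappa_1$. Let the image $\mathcal V_2$ have degree $-\kappa_2$, so that $\kappa_1+\kappa_2=\kappa'$. Then $\mathcal V$ is determined by $\mathcal V_1$, $\mathcal V_2$ and a homomorphism $\mathcal V_2\to\mathcal O^\delta/\mathcal V_1$.

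Subsheaves of $\mathcal O^b$ of rank $a$ and degree $-c$ form a variety of dimension at most $bc+a(b-a)$ (Strømme, 1987). The bundle $\mathcal V_2^*\otimes(\mathcal O^\delta/\mathcal V_1)$ is a sum of line bundles of nonnegative degree. Its sections therefore form a space of dimension

$$\kappa_2(\delta-\gamma)+\kappa_1(\mu-\gamma)+(\mu-\gamma)(\delta-\gamma).$$

Adding the three contributions, $\mathcal V$ depends on at most $\kappa'(\mu+\delta-\gamma)+\mu\delta-\gamma^2$ parameters.

The case $\omega_0=0$ is the case $\gamma\ge1$. If $\omega_0$ is a nonzero multiple of $s^\kappa$, then $\gamma=0$ and $\mathcal O^\mu/\mathcal V_2$ is supported at $s=0$. The Hermite form of $\mathcal V_2$ then has at most $\kappa'(\mu-1)$ free coefficients, in place of $\kappa'\mu$.

In both cases, there are at most $\kappa'(\mu+\delta-1)+\mu\delta-\gamma^2$ parameters. The tuples $(q_j)$ that admit such a bundle thus have codimension at least

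$$\mu(l-\kappa-\delta)-\kappa'(\delta-1)+\gamma^2\ \ge\ -e+\gamma^2 .$$

This is positive in the cases to be excluded. ∎

**Lemma 8.** *Let $r<d_i\le n$. Let $k_i\ge0$ be integers such that the numbers $k_i(m_i+d_i-r-1)+m_i(d_i-n)$ are nonpositive and not all zero. There are real data $\mathcal D^0=(\bar A^0,0,F^0,C^0,E^0)$, with $\bar A^0$ invertible, and $\rho>0$ with the following property.*

*No complex data within distance $\rho$ of $\mathcal D^0$ admit $m_i$ relations $[\alpha_i\ \ \sigma_i]$ for each agent, with maximal minors of degree at most $k_i$, such that $\det D$ has degree $\sum_ik_i$ and all its roots in $|s|\le\rho$.*

*Proof.* Take $\bar A^0=\operatorname{diag}(a_1,\dots,a_n)$ with distinct nonzero entries. Put $E^0=\operatorname{col}(0,I_r)$, $F_i^0=[\hat F_i\ \ 0]$ and $C_i^0=\operatorname{diag}(\hat C_i,I_r)$. Choose the columns of $\operatorname{col}(-\hat F_i,\hat C_i)$ generically, as in Lemma 7 with $(\mu,\delta,\kappa,l)=(m_i,d_i-r,k_i,n-r)$.

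Suppose the claim fails along a sequence $\rho\to0$. Scale the rows so that their exterior products $\omega_i$ have unit coefficient norm. Pass to nonzero decomposable limits, also denoted $\omega_i$.

By (6), $[\alpha_i\ \ \sigma_i]$ annihilates $\operatorname{col}(-F_i,C_i)(sI-\bar A)^{-1}E$. Hence the limit $\omega_i$ does not involve the last $r$ columns. At an eigenvalue of $\bar A$ with eigenvector $x$, the same matrix annihilates $\operatorname{col}(-F_i,C_i)x$. The eigenvalues of $\bar A^0$ are simple, so the limit $\omega_i$ satisfies the interpolation conditions of Lemma 7.

By the Cauchy–Binet formula, $\det D$ is multilinear in the $\omega_i$. Off the spectrum of $\bar A^0$, its coefficients are continuous in the data. Since $B\to0$, it converges there to $\prod_i\omega_{i,0}$. Its roots tend to zero, so this product is a constant multiple of $s^{\sum k_i}$.

No factor vanishes, by Lemma 7(i). Each $\omega_{i,0}$ is therefore a multiple of $s^{k_i}$. This contradicts Lemma 7(ii) for some $i$. ∎

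**Theorem 9.** *Let Assumption 1 hold. Suppose that $e_i\le0$ for all $i$, with strict inequality for at least one.*

*(a) A generic plant has no finite-time exact policy (3).*

*(b) If $N=1$, a nonempty open set of plants has no stabilizing exact policy (3). If also $r\ge1$, then on a nonempty open set of plants no stabilizing policy (3) attains $J^*$.*

*Proof.* Apply Lemma 8 with $k_i=m_ip_i$.

(a) The data $\mathcal D^0$ come from a point of $\Theta$ with $X=0$. The complex points of $\Theta$ that admit an exact policy with $\det D=s^k$ form a constructible set. This set misses a Euclidean neighborhood of that point, so it lies in a proper algebraic subset. Now apply Lemma 3.

(b) For one agent, exactness and $\bar A=A-BF$ give

$$\sigma C-DF=\Xi(sI-A),\qquad \Xi E=0 .$$

Thus the rows of $(D,\sigma)$ are relations for the data $(A,0,F,C,E)$.

Let $\mathcal W$ be the open set of $(A,F,C,E)$ such that, for some invertible $V$, the data $(\rho A,0,VF,C,E)$ lie at distance less than $\rho$ from $\mathcal D^0$. On $\mathcal W$, a stabilizing exact policy would give relations $(D(s/\rho)V^{-1},\sigma(s/\rho))$, which Lemma 8 forbids.

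It remains to show that some plant, together with its optimal gain, lies in $\mathcal W$. Shrink $\rho$ so that all eigenvalues of $A=\bar A^0/\rho$ lie outside the closed unit disk. Choose $F$ near $F^0$ with $(F,A)$ observable, and solve

$$A^\top PA-P=F^\top F-cQ .$$

At $c=0$ the solution is positive definite, so $P>cQ$ for small $c>0$. Put $B=P^{-1}A^{-\top}F^\top$ and $R'=I-B^\top PB$. Since $A^\top PA>F^\top F$, we have $R'>0$.

Then $P$ solves the Riccati equation of $(A,B,cQ,R')$, with gain $F$. Dividing the cost by $c$ and changing the input coordinates turns the weights into $(Q,R)$. This only multiplies $F$ by an invertible matrix. The optimal gain is continuous in the plant, so we obtain the required open set.

The last claim follows from Lemma 2, since $(\bar A,E)$ is generically controllable when $r\ge1$. ∎

Suppose all agents have the same sizes $m_0$ and $d_0<n$, and put $p^*=(n-d_0)/(m_0+d_0-r-1)$. The shortest common window that generically admits a finite-time exact policy is then exactly $\lceil p^*\rceil$ if $p^*$ is not an integer. Otherwise it is $p^*$ or $p^*+1$.

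## 5. Minimal order of functional observers

In this section, $F\in\mathbb R^{m\times n}$ is arbitrary and $C\in\mathbb R^{d\times n}$. A *functional observer of order $\kappa$* for $(A,C,F)$ consists of real matrices $Z\in\mathbb R^{\kappa\times\kappa}$, $L$, $H$, $M$, $T$ with

$$TA=ZT+LC,\qquad F=HT+MC. \tag{13}$$

In the absence of disturbances, it runs $\zeta_{t+1}=Z\zeta_t+Ly_t+TBu_t$ and estimates $Fx_t$ by $H\zeta_t+My_t$. It is *stable* if $Z$ is Schur.

**Theorem 10.** *Let $m\ge1$ and $1\le d<n$. Let $\kappa^*$ be the least integer such that a generic real triple $(A,C,F)$ has a stable functional observer of order at most $\kappa^*$. Then*

$$\frac{m(n-d)}{m+d-1}\ \le\ \kappa^*\ \le\ m\left(\left\lfloor\frac{n-d}{m+d-1}\right\rfloor+1\right).$$

*At the upper order, the characteristic polynomial of $Z$ can be assigned arbitrarily for a generic triple.*

*Proof.* For the upper bound, let $p=\lfloor (n-d)/(m+d-1)\rfloor+1$. Take $N=1$, $r=0$, $B=0$ and $\bar A=A$. Lemma 5(ii), applied to the last $m-1$ rows of $F$, gives the hypotheses of Lemma 4. We obtain relations $(\alpha,\sigma)$ with $\alpha$ monic of degree $p$ and $\det\alpha$ arbitrary.

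Realize the equation $\alpha(s)v=\sigma(s)y$ in block observer form $(Z,L,H,M)$, of order $mp$. Each sequence $(y_t,v_t)=(CA^tx,FA^tx)$ solves this equation, so it has a unique initial state $Tx$. Time invariance gives (13).

For the lower bound, let $\kappa<m(n-d)/(m+d-1)$ and take a stable observer of order at most $\kappa$. Remove its unobservable part. Write $H(sI-Z)^{-1}=\alpha^{-1}\beta$ with polynomial $\alpha,\beta$ and $\det\alpha=\det(sI-Z)$. Put $\sigma=\alpha M+\beta L$. By (13),

$$\sigma C-\alpha F=-\beta T(sI-A),$$

so the rows of $(\alpha,\sigma)$ are relations. Since $\alpha^{-1}\sigma$ is proper, no maximal minor has larger degree than $\det\alpha$. Multiply one row by a power of $s$ to make that degree $\kappa$.

After replacing $s$ by $s/\rho$, Lemma 8 excludes these relations whenever $(\rho A,F,C)$ is near $(\bar A^0,F^0,C^0)$. Such triples form a nonempty open set. ∎

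If $d\ge2$ and $m+d-1$ divides $n-d+1$, the two bounds determine $\kappa^*$ exactly.

## 6. Policy gradient method for local IOF control

Let $r\ge1$ and let $(\bar A,E)$ be controllable. By Lemmas 1 and 2, the stabilizing policies of cost $J^*$ are the stabilizing points of an affine space $\mathcal K$, the space of exact policies. Theorem 6 gives conditions under which such points exist. Consider the update

$$K_i^{j+1}=K_i^j-\eta\nabla_{K_i}J(K^j),\qquad i=1,\dots,N. \tag{14}$$

**Proposition 11.** *Let $\bar K\in\mathcal K$ be stabilizing. If $K^0$ is close enough to $\bar K$ and $\eta>0$ is small enough, then the iterates of (14) are stabilizing and converge linearly to a policy of cost $J^*$.*

*Proof.* Let $\Delta$ be the difference between $K$ and its orthogonal projection on $\mathcal K$. The function $\Xi E$ is affine in $K$ and vanishes exactly on $\mathcal K$, so it is an injective linear function of $\Delta$. By (8), $D$ is invertible on the unit circle for $K$ near $\bar K$.

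Hence (9) has the form $J-J^*=\langle\Delta,\mathcal M(K)\Delta\rangle$, with $\mathcal M$ smooth and positive definite. It follows that

$$\langle\nabla J,\Delta\rangle=2(J-J^*)+O(\|\Delta\|^3),\qquad \|\nabla J\|=O(\|\Delta\|).$$

On a small ball around $\bar K$, we therefore have $c_1(J-J^*)\le\|\nabla J\|^2\le c_2(J-J^*)$ for some $c_1,c_2>0$.

For small $\eta$, each step in this ball multiplies $J-J^*$ by at most $1-\eta c_1/2$. The step lengths sum to at most $4c_1^{-1}\sqrt{c_2(J(K^0)-J^*)}$. For $K^0$ close enough to $\bar K$, the iterates thus stay in the ball and converge linearly. ∎

## 7. Example

Take two agents, no disturbance, and

$$A=\begin{bmatrix}0&1\\a&0\end{bmatrix},\quad a=\pm1,\qquad B=C=R=I,\qquad Q=\tfrac12I .$$

Then $P=I$ and $F=A/2$. Each agent's optimal input depends only on the state that it does not measure.

For $p_1=p_2=1$, we are in the boundary case $e_1=e_2=0$. The exact policies and their error dynamics are

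$$u^i_t=-\frac a4y^i_{t-1}+\frac{\gamma_i}2(u^i_{t-1}+y^i_t),\qquad \varepsilon_{t+1}=\begin{bmatrix}\gamma_1&1/2\\a/2&\gamma_2\end{bmatrix}\varepsilon_t ,$$

with $\gamma_1,\gamma_2$ free. The matrix is nilpotent exactly when $\gamma_2=-\gamma_1$ and $\gamma_1^2=-a/4$. A real finite-time exact policy therefore exists for $a=-1$, but not for $a=1$. The discriminant of this quadratic is nonzero, so both outcomes persist under small perturbations of the plant. In particular, the strict inequality in Theorem 6 cannot be dropped.

For $a=1$, one more sample for agent 1 is enough. The policy

$$u_t^1=-\tfrac38y^1_{t-1}-\tfrac18u^1_{t-2},\qquad u_t^2=-\tfrac14y^2_{t-1}$$

gives $\varepsilon^2_t=\tfrac12\varepsilon^1_{t-1}$ and $\varepsilon^1_t=\tfrac12\varepsilon^2_{t-1}-\tfrac14\varepsilon^1_{t-2}$. Hence $\varepsilon_t=0$ for $t\ge3$.

## 8. Conclusion

For generic plants satisfying Assumption 1, local input-output windows implement the centralized LQ law exactly and without communication. For agents of equal size, we have found the shortest common window for finite-time exactness to within one sample. We have also found the generic order of functional observers to within $m$ states.

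Several questions remain. Our PG result is local, and global convergence at these window lengths is open. We have not bounded the gains, which may be large and so amplify sensor noise. Plants with a fixed sparsity pattern need not be generic, although Lemma 4 is a certificate that applies to any given plant. Finally, we have not treated the case $d_i=r$, or the case where the $e_i$ have mixed signs.
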